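\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde{\varepsilon}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Nonlinear Impulse Responses without a Recursive Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the identification of nonlinear impulse responses when the policy
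variable reacts to current outcomes. The policy rule is the sum of an unknown
function of current outcomes, an unknown function of lags, and an independent
i.i.d.\ shock with a regular density. The rest of the economy may be nonlinear,
nonseparable and driven by any number of shocks. We assume that, in every state,
some change in the lags moves the rule without entering the other equations. The
researcher need not know which change does so. We prove that the policy shocks
of two observationally equivalent models of this kind are, in each state, either
proportional or locally unrelated, unless they are jointly Gaussian or both
log-gamma. Both exceptions occur. For all other regular shock distributions, a
sign condition that labels the policy equation and a nondegeneracy condition
yield point identification of the shock and of its average effects at every
horizon and shock size. No recursive ordering, external instrument or
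invertibility is needed. A minimum distance estimator is consistent under
compactness and further regularity conditions.

\medskip
JEL codes: C14, C32, E52

Keywords: impulse response, local projection, simultaneity, nonparametric
identification, non-Gaussian shocks, statistical curvature.
\end{abstract}

\section{Introduction}

Local projections are a standard tool for tracing the effects of macroeconomic
shocks. Recent work extends them to economies in which these effects vary with
the sign and size of the shock and with the state. \citet{ghkp2026} show how
little structure this takes. They specify only the equation of the policy
variable $x_t$, as an unknown function of lags plus an i.i.d.\ shock, and recover
average responses to shocks of finite size whatever the equation of the outcome
$y_t$ may be. Their argument requires that $x_t$ not react to $y_t$ within the
period. Central banks, however, react to current inflation, and commodity prices
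react to current demand. Their Remark~2 leaves this case open.

In linear models, timing restrictions are unnecessary if the shocks are
independent and non-Gaussian \citep{comon1994,gmr2017,lms2017}. In nonlinear
models this is no longer enough, because independent non-Gaussian variables can
be manufactured from the data in many ways \citep{hp1999,kpm2025}. The usual
remedy is to restrict every equation of the system and to assume that all shocks
can be recovered from the data. This gives up the main attraction of local
projections.

In this paper, we show that one additive equation can be enough. We let $x_t$
equal an unknown function of the current outcomes, plus an unknown function of
the lags, plus an i.i.d.\ shock that is independent of the other shocks. The
density of the shock is unknown, and is subject to regularity conditions that
hold for the Student-$t$, logistic and Gaussian laws. The outcome equations need
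not be additive, monotone or smooth in their shocks, and there may be more shocks
than variables.

Our main assumption is that, starting from any state, some change in the lags
moves the policy rule and leaves the other equations as they are. This is an
exclusion whose location is unknown and may vary with the state. In a linear
structural VAR it is a rank condition on the lag coefficients and has no
identifying power of its own. In a nonlinear model it is a substantive
restriction. It holds, for example, if the private sector responds to the past
through a few unknown indices and the rule can vary while they stay fixed.

Under these conditions and a continuity condition on the transition law,
Theorem~\ref{thm:main} describes all the ways in which two models can fit the
same data. In each state, the two candidate shocks are proportional, or small
shifts in one leave the distribution of the other unchanged, or they are jointly
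Gaussian, or both are log-gamma. The second case is the familiar problem of
telling supply from demand, and a sign condition removes it. Consequently, if the
shock is neither Gaussian nor log-gamma and $x_t$ is not a function of the other
observables, the shock and all of its average responses are point identified
(Theorem~\ref{thm:ident}). The Student-$t$ shocks used by \citet{ghkp2026} are
covered. We show by example that both exceptions are real. We also show that, in
a bivariate model with additive Gaussian shocks, the Gaussian exception
disappears when the impact effect is nonlinear or takes three different slopes
across regimes.

The proof rests on the curvature of a location family in the sense of
\citet{efron1975}. We show that two related candidate shocks must have the same
curvature term, realization by realization. Unless they are the same shock, this
forces the curvature to vanish. The location families with zero curvature are the
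exponential ones, which are Gaussian or log-gamma \citep{ferguson1962}.

The closest earlier results concern complete systems. \citet{matzkin2008} and
\citet{bh2018} identify invertible nonparametric simultaneous equations using
observed shifters that are assigned to the equations in a known way.
\citet{dm2026} show that an invertible nonlinear structural VAR in which every
equation is additive in its shock is identified up to a rotation. In nonlinear
independent component analysis, \citet{hm2017} use the serial dependence of all
sources under a smooth invertible mixing map, and \citet{virolainen2026} uses an
auxiliary variable that moves the shock distributions. \citet{mooij2011} and
\citet{zh2009} study bivariate models in which both equations have additive
noise, and log-gamma laws appear among the exceptions found in the latter paper.
\citet{lewbel2012} identifies linear simultaneous equations through
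heteroskedasticity. Our main assumption is related to the invariance conditions
of \citet{ehr1983}, and the idea of comparing scores across changes in a single
mechanism is used for invertible systems by \citet{varici2025}. We differ from
this work by identifying one nonparametric equation, with an unknown shifter, in
a system that need not be invertible. To our knowledge,
Theorem~\ref{thm:main} and its proof are new.

Section~\ref{sec:framework} presents the model and three examples, and
Section~\ref{sec:irf} defines the responses. Section~\ref{sec:ident} contains the
main results. Section~\ref{sec:exceptions} examines the exceptions,
Section~\ref{sec:est} discusses estimation, and Section~\ref{sec:concl} concludes.
All proofs are in Appendices~\ref{app:main} and~\ref{app:other}.

\section{Framework}\label{sec:framework}

We observe a stationary process $z_t=(x_t,y_t')'$, where $x_t$ is a scalar and
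$y_t\in\R^n$. The vector $\bz_{t-1}\in\R^d$ stacks $p$ lags of $z_t$. The model is
\begin{align}
x_t&=\psi(y_t)+u_t,\qquad u_t=\phi(\bz_{t-1})+\eps_{1t},\label{eq:rule}\\
y_t&=\mu(u_t,\bz_{t-1},\eps_{2t}),\label{eq:outcome}
\end{align}
where $\psi$, $\phi$ and $\mu$ are unknown Borel functions. The pair
$(\eps_{1t},\eps_{2t})$ is i.i.d.\ and independent of the past, and $\eps_{1t}$
is independent of $\eps_{2t}$. The dimension and distribution of $\eps_{2t}$ are
arbitrary. We call $\psi$ the feedback function and $u_t$ the policy stance.

If $\psi=0$, then $u_t=x_t$ and we obtain the equations of \citet{ghkp2026}.
Otherwise $u_t$ is unobserved. Equation~\eqref{eq:outcome} is written in solved
form. If the private sector obeys $y_t=\mu^\circ(x_t,\bz_{t-1},\eps_{2t})$, and
this equation and \eqref{eq:rule} have a unique solution, then that solution has
the form \eqref{eq:outcome}, and $\mu$ depends on the lags only through
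$\mu^\circ$.

Let $f$ be the density of $\eps_{1t}$ and $\rho=-f'/f$ its score. Let $P_\bz$ be
the law of $z_t$ generated by \eqref{eq:rule}--\eqref{eq:outcome} when
$\bz_{t-1}=\bz$.

\begin{assumption}\label{as:density}
(i) The density $f$ is positive and twice continuously differentiable on $\R$ and
has mean zero. Moreover, $E\rho(\eps_{1t})^2<\infty$ and
$E\sup_{|\tau|\le\bar\tau}\rho'(\eps_{1t}+\tau)^2<\infty$ for some $\bar\tau>0$.
(ii) There are no points $e\ne e'$ such that $\rho(e+\tau)=\rho(e'+\tau)$ for all
$\tau$ near zero.
\end{assumption}

Part (ii) holds if $f$ is strictly log-concave. It also holds if $f$ is real
analytic, since a violation would then make $\rho$ periodic, and $f$ could not be
integrable. After centering, Assumption~\ref{as:density} covers Student-$t$ laws
with more than one degree of freedom, logistic laws, and finite mixtures of
normals. It also covers the \emph{log-gamma} laws, by which we mean the laws of
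$c_0+c_1\log G$ with $G$ gamma distributed and $c_1\neq0$.

\begin{assumption}\label{as:shift}
There is a set $\cZ$ of probability one, relatively open in the support of
$\bz_{t-1}$, such that:
(i) $\bz\mapsto P_\bz$ is weakly continuous on $\cZ$;
(ii) for each $\bz\in\cZ$ there is a continuous curve $\bz(\tau)\in\cZ$, defined
for $\tau$ near zero, with $\bz(0)=\bz$ and
\[
\phi(\bz(\tau))=\phi(\bz)+\tau,\qquad \mu(\cdot,\bz(\tau),\cdot)=\mu(\cdot,\bz,\cdot).
\]
\end{assumption}

The researcher does not know these curves. By the implicit function theorem, they
exist if $\cZ$ is open in $\R^d$, the lags enter $\mu$ through a vector of indices
$s(\bz)$, and $(\phi,s)$ is continuously differentiable with a Jacobian of full
row rank. Thresholds of probability zero can be left out of $\cZ$. Part (ii) fails
if $\phi$ is constant or if every change in the lags alters $\mu$.
\citet{ghkp2026} do not need it, so neither set of assumptions contains the other.

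In the following examples we take the lags to have full support.

\begin{example}[Linear Structural VAR]\label{ex:linear}
Let
\begin{align*}
x_t&=\gamma'y_t+\phi'\bz_{t-1}+\eps_{1t},\\
y_t&=\beta x_t+B\bz_{t-1}+\eps_{2t},
\end{align*}
with $\gamma'\beta\ne1$. Assumption~\ref{as:shift} holds whenever $\phi'$ is not a
linear combination of the rows of $B$. No coefficient has to be zero.
\end{example}

The second example adds feedback to the kinds of nonlinearity that motivate
\citet{ghkp2026}.

\begin{example}[Sign, Size and State Dependence]\label{ex:state}
Let $y_t$ be a scalar and
\begin{align*}
x_t&=\psi(y_t)+\phi(\bz_{t-1})+\eps_{1t},\\
y_t&=\beta(x_t,S_{t-1})+\chi(\bz_{t-1})+\eps_{2t}.
\end{align*}
The regime $S_{t-1}$ is a function of the lags that takes finitely many values and
is locally constant on $\cZ$. For each regime $s$, the functions $\psi$ and
$\beta(\cdot,s)$ are Lipschitz, with constants whose product is below one, so the
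system has a unique solution. The map $(\phi,\chi)$ is continuously differentiable
with a Jacobian of rank two on $\cZ$. Then Assumption~\ref{as:shift} holds.
\end{example}

The last example imposes no additive structure on the outcomes.

\begin{example}[Policy Inertia]\label{ex:inertia}
Let $\phi(\bz_{t-1})=\lambda x_{t-1}+\phi_0(s_{t-1})$ with $\lambda\neq0$, and
$y_t=\mu(u_t,s_{t-1},\eps_{2t})$, where $s_{t-1}$ collects the lags other than
$x_{t-1}$. Then Assumption~\ref{as:shift}(ii) holds for every $\mu$ and any number
of shocks. This is the situation in monetary models where last period's interest
rate matters only because the central bank smooths rates. The researcher does not
have to know that $x_{t-1}$ plays this role.
\end{example}

\section{Population impulse response functions}\label{sec:irf}

Let $y_{t+h}(e)$ be the outcome obtained by setting $\eps_{1t}=e$ and iterating
\eqref{eq:rule}--\eqref{eq:outcome}, with $\bz_{t-1}$ and all other shocks held
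fixed. We use the estimand of \citet{ghkp2026} and assume throughout that the
expectations defining it exist.

\begin{definition}
For a shock of size $\delta$, the average response at horizon $h$ is
$\mathrm{ARF}_h(\delta)=E\,y_{t+h}(\eps_{1t}+\delta)-E\,y_{t+h}(\eps_{1t})$.
\end{definition}

The shock is independent of everything that is held fixed, and $f$ is positive. A
change of variables therefore gives
\begin{equation}\label{eq:arf}
\mathrm{ARF}_h(\delta)=E\big[\alpha(\eps_{1t})\,y_{t+h}\big],\qquad
\alpha(e)=\frac{f(e-\delta)}{f(e)}-1 .
\end{equation}
The same formula holds conditionally on any function of $\bz_{t-1}$. Thus the
responses are identified once we know which function of the data is the shock. In
a recursive model it is the forecast error of $x_t$. With feedback it is
$x_t-\psi(y_t)-\phi(\bz_{t-1})$, where $y_t$ is endogenous and every lag may
enter $\phi$.

\section{Identification}\label{sec:ident}

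A structure consists of $\psi$, $\phi$, $\mu$ and the laws of the shocks. It is
\emph{admissible} if it satisfies Assumptions~\ref{as:density}
and~\ref{as:shift}. Two structures are observationally equivalent if they
generate the same law of $\{z_t\}$. We mark the second structure with tildes. Its
policy shock $\teps_{1t}=x_t-\tilde\psi(y_t)-\tilde\phi(\bz_{t-1})$ is a function
of the data, so the joint law of $\eps_{1t}$ and $\teps_{1t}$ is well defined. The
two structures may have different shock densities, different numbers of shocks and
different curves in Assumption~\ref{as:shift}.

\begin{theorem}\label{thm:main}
Consider two admissible and observationally equivalent structures. For every
$\bz\in\cZ\cap\tilde\cZ$, at least one of the following holds conditionally on
$\bz_{t-1}=\bz$:
\begin{itemize}
\item[(a)] $\teps_{1t}=c\,\eps_{1t}$ almost surely, for a constant $c\ne0$;
\item[(b)] for all $\delta$ near zero, adding $\delta$ to $\eps_{1t}$ leaves the
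distribution of $x_t-\tilde\psi(y_t)$ unchanged;
\item[(c)] $\eps_{1t}$ and $\teps_{1t}$ are jointly Gaussian;
\item[(d)] $\eps_{1t}$ and $\teps_{1t}$ are both log-gamma.
\end{itemize}
\end{theorem}

To see the idea, scale both shocks to have unit Fisher information, and let $\ell$
be the correlation of their scores. Moving along the curve of the first structure
shifts its stance by $\tau$. The second structure must explain this as a shift in
its own stance, of size approximately $\ell\tau$. The same is true with the roles
exchanged. Now let $q$ be the residual from regressing $\rho'$ on a constant and
$\rho$. Its norm is Efron's curvature. We show that
$q(\eps_{1t})=\tilde q(\teps_{1t})$ almost surely in every state where $\ell\ne0$.
Applying this identity along both curves, we find that $q$ cannot distinguish a
shift of $\tau$ from a shift of approximately $\ell^2\tau$. Hence either
$\ell^2=1$ or $q$ vanishes.

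\begin{remark}\label{rem:indep}
For Student-$t$ and logistic shocks, case (b) means that the two shocks are
conditionally independent. Indeed, for bounded $g$ let
$G(e)=E_\bz[g(\teps_{1t})\mid\eps_{1t}=e]-E_\bz g(\teps_{1t})$. Case (b) says that
$\int G(e)f(e-\delta)de=0$ for $\delta$ near zero. For these densities the integral
is real analytic in $\delta$, so it vanishes on $\R$. Their characteristic
functions have no zeros, so $G=0$ almost everywhere by Wiener's theorem on the
span of translates. Two candidate shocks are therefore proportional or
independent in each state, just as in linear independent component analysis.
\end{remark}

\begin{remark}
The proof does not use the form $x_t-\psi(y_t)$. It applies to any equation
$H(z_t)=u_t$ with $H$ a Borel function, provided that $z_t$ is generated from
$(u_t,\bz_{t-1},\eps_{2t})$ by a map that is unchanged along the curves of
Assumption~\ref{as:shift}. The proof is also local in the state. If $\psi$ and $f$
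depend on an observed regime that is locally constant on $\cZ$, the theorem
applies within each regime.
\end{remark}

Case (b) arises when the rival rule is in fact a private sector equation solved
for $x_t$. Distributional assumptions cannot say which of two such equations
describes policy. We label the policy equation by restricting the feedback
function to a known class $\Psi$ that contains $\psi$.

\begin{assumption}\label{as:label}
(i) For each $\tilde\psi\in\Psi$, each $\bz\in\cZ$ and all sufficiently small
$\delta>0$, the expected change in $x_t-\tilde\psi(y_t)$ from adding $\delta$ to
$\eps_{1t}$ at $\bz_{t-1}=\bz$ is positive whenever it exists.
(ii) The variable $x_t$ is not almost surely a function of $(y_t,\bz_{t-1})$.
\end{assumption}

Part (i) follows from conventional sign restrictions. It holds if the members of
$\Psi$ are nondecreasing, $\mu$ is nonincreasing in the stance, and a positive
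shock raises $x_t$ on average in every state. It also follows from a bound on the
strength of the feedback. If the members of $\Psi$ are $L$-Lipschitz and $\mu$ is
$L'$-Lipschitz in the stance, the change is at least $(1-2LL')\delta$, which is
positive when $2LL'<1$. Part (ii) serves only to fix the scale of the shock.

\begin{theorem}\label{thm:ident}
Suppose that the true structure satisfies Assumptions~\ref{as:density},
\ref{as:shift} and~\ref{as:label}, and that $f$ is neither Gaussian nor log-gamma.
Then every admissible, observationally equivalent structure with
$\tilde\psi\in\Psi$ has $\teps_{1t}=\eps_{1t}$ almost surely. Consequently,
$\mathrm{ARF}_h(\delta)$ is point identified by \eqref{eq:arf} for every $h\ge0$
and every $\delta$, and so are the average responses conditional on any function
of $\bz_{t-1}$.
\end{theorem}

The systematic part $\psi(y_t)+\phi(\bz_{t-1})$ of the rule is identified as well.
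In particular, the distribution of the data reveals whether the recursive ordering
is correct.

\begin{remark}
\citet{ghkp2026} assume that the density ratio in \eqref{eq:arf} is bounded, in
order to control estimation error. If it is bounded for one positive and one
negative value of $\delta$, then $f$ is neither Gaussian nor log-gamma. Their
technical condition, imposed for shocks of both signs, thus rules out both
exceptions in Theorem~\ref{thm:ident}.
\end{remark}

\section{The exceptional cases}\label{sec:exceptions}

Neither exception is an artifact of the proof, and
Assumption~\ref{as:shift}(ii) cannot be dropped.

\begin{proposition}\label{prop:sharp}
The conclusion $\teps_{1t}=\eps_{1t}$ of Theorem~\ref{thm:ident} can fail, with
all other conditions in force, if (i) $f$ is Gaussian, or (ii) $f$ is log-gamma,
or (iii) $f$ is Student-$t$ and rival structures are not required to satisfy
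Assumption~\ref{as:shift}(ii).
\end{proposition}

The first counterexample is the usual rotation of a linear model. The second uses
the bivariate gamma law of \citet{kibble1941}. The third uses the conditional
quantile construction behind the negative results of \citet{hp1999} and
\citet{kpm2025}.

Theorem~\ref{thm:main} remains informative for Gaussian shocks. In case (c), the
variable $\psi(y_t)-\tilde\psi(y_t)$ is conditionally a linear function of the
shock plus independent Gaussian noise. Nonlinear transmission can rule this out.

\begin{proposition}\label{prop:gauss}
In Example~\ref{ex:state}, let both shocks be nondegenerate Gaussian and let
Assumption~\ref{as:label} hold. Suppose that, among the regimes that occur in
$\cZ$, either $\beta(\cdot,s)$ is not affine for some $s$, or it has at least three
distinct slopes. Then the conclusions of Theorem~\ref{thm:ident} hold.
\end{proposition}

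In this case the nonlinearity that the researcher wants to measure is what
identifies the shock.

\section{Estimation}\label{sec:est}

The proofs use only two observable implications of the model. Write
$e=x-\psi(y)-\phi(\bz)$ and $b(\bz,\tau)=\bz(\tau)$. First, $e$ has density $f$
under $P_\bz$. Second,
\begin{equation}\label{eq:tilt}
f(e)\,dP_{b(\bz,\tau)}=f(e-\tau)\,dP_\bz .
\end{equation}
Neither involves $\mu$. They suggest an estimator in the spirit of
\citet{bw2002}, who minimize a distance from independence.

\begin{assumption}\label{as:est}
(i) The process is ergodic and $\cZ=\R^d$. The curves $b(\bz,\tau)$ are defined for
all $|\tau|\le\tau_0$, where $\tau_0>0$ is known.
(ii) The true value of $\vartheta=(\psi,\phi,f,b)$ belongs to a known set $\Theta$
of quadruples of continuous functions that is compact under locally uniform
convergence. Each element of $\Theta$ has $\psi\in\Psi$ and a density satisfying
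Assumption~\ref{as:density}. For the shock size $\delta$ of interest,
$\sup_{\Theta}\sup_e f(e-\delta)/f(e)<\infty$.
(iii) There are estimated probability laws $\hat P_\bz$ whose bounded Lipschitz
distance from $P_\bz$ tends to zero in probability, uniformly on bounded sets
of $\bz$.
\end{assumption}

Part (iii) asks only for uniform consistency of a first-step estimator of the
transition law, such as a kernel estimator. For an arbitrary $\vartheta\in\Theta$,
consider the discrepancies
\[
\int k(e)\,dP_\bz-\int k(v)f(v)\,dv
\qquad\text{and}\qquad
\int g\,f(e)\,dP_{b(\bz,\tau)}-\int g\,f(e-\tau)\,dP_\bz .
\]
Here $\bz$ and $\tau\in[-\tau_0,\tau_0]$ are rational, while $k$ and $g$ range
over countable families of compactly supported continuous functions that determine
locally finite measures on $\R$ and $\R^{n+1}$. List these discrepancies as
$D_j(\vartheta,P)$ and set
$Q(\vartheta,P)=\sum_j2^{-j}\min\{1,|D_j(\vartheta,P)|\}$. The estimator is
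computed as follows.
\begin{enumerate}
\item Choose $\hat\vartheta\in\Theta$ to minimize $Q(\vartheta,\hat P)$ to within
$1/T$.
\item Form $\hat\eps_{1t}=x_t-\hat\psi(y_t)-\hat\phi(\bz_{t-1})$ and
$\hat\alpha(e)=\hat f(e-\delta)/\hat f(e)-1$.
\item Set $\hat\theta_h=T^{-1}\sum_{t=1}^T\hat\alpha(\hat\eps_{1t})\,y_{t+h}$.
\end{enumerate}

\begin{proposition}\label{prop:cons}
Under the conditions of Theorem~\ref{thm:ident} and Assumption~\ref{as:est},
$\hat\theta_h\to_p\mathrm{ARF}_h(\delta)$ for every fixed $h$.
\end{proposition}

This is a consistency result only. We do not claim that the $\sqrt T$ rate of the
recursive model survives when the feedback function is estimated
nonparametrically.

\section{Concluding remarks}\label{sec:concl}

We have shown that an additive policy equation can identify nonlinear impulse
responses when policy reacts within the period. The recursive ordering is replaced
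by a sign condition and by the requirement that some unknown change in the lags
moves the rule alone. Under regularity conditions, identification can then fail
only for Gaussian and log-gamma shocks. The remaining equations do not have to be
specified, and the remaining shocks do not have to be recoverable.

Two questions are left open. The first is inference. The proof suggests that
identification may be weak when the shock is nearly Gaussian and the economy is
nearly linear, so confidence sets should be robust to this case. The second is
whether the argument extends to rules in which the feedback or the scale of the
shock depends on the lags in an unknown way.

\begin{thebibliography}{99}
\bibitem[Berry and Haile(2018)]{bh2018} Berry, S.~T. and Haile, P.~A. (2018),
`Identification of nonparametric simultaneous equations models with a residual
index structure', \emph{Econometrica} 86, 289--315.
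\bibitem[Brown and Wegkamp(2002)]{bw2002} Brown, D.~J. and Wegkamp, M.~H. (2002),
`Weighted minimum mean-square distance from independence estimation',
\emph{Econometrica} 70, 2035--2051.
\bibitem[Comon(1994)]{comon1994} Comon, P. (1994), `Independent component
analysis, a new concept?', \emph{Signal Processing} 36, 287--314.
\bibitem[Duffy and Mavroeidis(2026)]{dm2026} Duffy, J.~A. and Mavroeidis, S.
(2026), `Identification in (endogenously) nonlinear SVARs is easier than you
think', arXiv:2604.07718.
\bibitem[Efron(1975)]{efron1975} Efron, B. (1975), `Defining the curvature of a
statistical problem (with applications to second order efficiency)', \emph{Annals
of Statistics} 3, 1189--1242.
\bibitem[Engle et~al.(1983)]{ehr1983} Engle, R.~F., Hendry, D.~F. and Richard,
J.-F. (1983), `Exogeneity', \emph{Econometrica} 51, 277--304.
\bibitem[Ferguson(1962)]{ferguson1962} Ferguson, T.~S. (1962), `Location and scale
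parameters in exponential families of distributions', \emph{Annals of Mathematical
Statistics} 33, 986--1001.
\bibitem[Gon\c{c}alves et~al.(2026)]{ghkp2026} Gon\c{c}alves, S., Herrera, A.~M.,
Kilian, L., Pesavento, E. and Kelanemer Holban, I. (2026), `Semiparametric local
projections', arXiv:2606.13519.
\bibitem[Gouri\'eroux et~al.(2017)]{gmr2017} Gouri\'eroux, C., Monfort, A. and
Renne, J.-P. (2017), `Statistical inference for independent component analysis:
Application to structural VAR models', \emph{Journal of Econometrics} 196,
111--126.
\bibitem[Hyv\"arinen and Morioka(2017)]{hm2017} Hyv\"arinen, A. and Morioka, H.
(2017), `Nonlinear ICA of temporally dependent stationary sources',
\emph{Proceedings of Machine Learning Research} 54, 460--469.
\bibitem[Hyv\"arinen and Pajunen(1999)]{hp1999} Hyv\"arinen, A. and Pajunen, P.
(1999), `Nonlinear independent component analysis: Existence and uniqueness
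results', \emph{Neural Networks} 12, 429--439.
\bibitem[Kibble(1941)]{kibble1941} Kibble, W.~F. (1941), `A two-variate gamma type
distribution', \emph{Sankhy\=a} 5, 137--150.
\bibitem[Koles\'ar and Plagborg-M{\o}ller(2025)]{kpm2025} Koles\'ar, M. and
Plagborg-M{\o}ller, M. (2025), `Dynamic causal effects in a nonlinear world: The
good, the bad, and the ugly', \emph{Journal of Business \& Economic Statistics} 43.
\bibitem[Lanne et~al.(2017)]{lms2017} Lanne, M., Meitz, M. and Saikkonen, P.
(2017), `Identification and estimation of non-Gaussian structural vector
autoregressions', \emph{Journal of Econometrics} 196, 288--304.
\bibitem[Lewbel(2012)]{lewbel2012} Lewbel, A. (2012), `Using heteroscedasticity to
identify and estimate mismeasured and endogenous regressor models', \emph{Journal
of Business \& Economic Statistics} 30, 67--80.
\bibitem[Matzkin(2008)]{matzkin2008} Matzkin, R.~L. (2008), `Identification in
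nonparametric simultaneous equations models', \emph{Econometrica} 76, 945--978.
\bibitem[Mooij et~al.(2011)]{mooij2011} Mooij, J.~M., Janzing, D., Heskes, T. and
Sch\"olkopf, B. (2011), `On causal discovery with cyclic additive noise models',
\emph{Advances in Neural Information Processing Systems} 24.
\bibitem[Var{\i}c{\i} et~al.(2025)]{varici2025} Var{\i}c{\i}, B., Acart\"urk, E.,
Shanmugam, K., Kumar, A. and Tajer, A. (2025), `Score-based causal representation
learning: Linear and general transformations', \emph{Journal of Machine Learning
Research} 26.
\bibitem[Virolainen(2026)]{virolainen2026} Virolainen, S. (2026), `A fully
nonlinear structural vector autoregressive model identified via independent
innovation analysis', arXiv:2608.03486.
\bibitem[Zhang and Hyv\"arinen(2009)]{zh2009} Zhang, K. and Hyv\"arinen, A.
(2009), `On the identifiability of the post-nonlinear causal model',
\emph{Proceedings of the 25th Conference on Uncertainty in Artificial
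Intelligence}, 647--655.
\end{thebibliography}

\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Proofs of results in Section~\ref{sec:ident}}\label{app:main}

We first isolate the observable content of the model. Let $\{P_\bz\}$ be a family
of probability laws indexed by any set of states, with expectations $E_\bz$. Let
$H$ be a measurable real function, and let $f$ satisfy Assumption~\ref{as:density}.
We call $(H,\phi,f)$ a \emph{shift equation} if the following hold for every state
$\bz$, with $\eps=H-\phi(\bz)$:
\begin{itemize}
\item[(E1)] Under $P_\bz$, the variable $\eps$ has density $f$.
\item[(E2)] For each $\tau$ in an open interval around zero there is a state
$\bz(\tau)$ such that $P_{\bz(\tau)}$ has density $f(\eps-\tau)/f(\eps)$ with
respect to $P_\bz$.
\end{itemize}
Under $P_{\bz(\tau)}$ the variable $\eps$ has density $f(\cdot-\tau)$, so
$\phi(\bz(\tau))=\phi(\bz)+\tau$. The density in (E2) is a positive function of
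$\eps$. Hence $P_{\bz(\tau)}$ and $P_\bz$ have the same null sets and the same
conditional expectations given $\eps$.

\begin{lemma}\label{lem:obs}
Two admissible, observationally equivalent structures generate the same laws
$P_\bz$ for $\bz\in\cZ\cap\tilde\cZ$. For this family, both
$(x-\psi(y),\phi,f)$ and $(x-\tilde\psi(y),\tilde\phi,\tilde f)$ are shift
equations. Moreover, $P_{\bz(\tau)}$ is the law of $z_t$ obtained by adding $\tau$
to $\eps_{1t}$ in state $\bz$.
\end{lemma}

\begin{proof}
The two transition laws agree almost everywhere. They are weakly continuous on
$\cZ\cap\tilde\cZ$, which is relatively open in the support, so they agree at every
point of that set. The curves of Assumption~\ref{as:shift} stay in it for small
$\tau$. Property (E1) is \eqref{eq:rule}. Let $K_u$ be the law of $z_t$ generated in
state $\bz$ when the stance is set to $u$. It is concentrated on
$\{x-\psi(y)=u\}$, and by Assumption~\ref{as:shift}(ii) it is the same in state
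$\bz(\tau)$. Since $\eps_{1t}$ and $\eps_{2t}$ are independent,
\[
P_{\bz(\tau)}=\int K_u\,f(u-\phi(\bz)-\tau)\,du .
\]
This gives (E2) and the last claim. The same argument applies to the second
structure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the result for any two shift equations $(H,\phi,f)$ and
$(\tilde H,\tilde\phi,\tilde f)$ of one family. Multiplying each equation by a
positive constant affects none of (a)--(d), so we may assume that both scores have
second moment one. Both have mean zero, because $f'$ and $\tilde f'$ are integrable.

For a state $\bz$, write $\eps=H-\phi(\bz)$ and $\teps=\tilde H-\tilde\phi(\bz)$,
and define
\[
\ell(\bz)=E_\bz[\rho(\eps)\tilde\rho(\teps)]\in[-1,1],\qquad
m(\tau)=\tilde\phi(\bz(\tau))-\tilde\phi(\bz).
\]
Define $\tilde m$ in the same way with the two equations exchanged. In state
$\bz(\tau)$ the two shocks are $\eps-\tau$ and $\teps-m(\tau)$.

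\medskip\noindent\emph{Step 1: each score predicts the other.}
Let $g$ be bounded and measurable, and let $G(e)=E_\bz[g(\teps)\mid\eps=e]$.
Computing $E_{\bz(\tau)}g(\teps)$ from (E2) for the first equation and from (E1)
for the second gives
\begin{equation}\label{eq:two}
\int G(e)f(e-\tau)\,de=\int g(v)\tilde f(v-m(\tau))\,dv .
\end{equation}
The map $\tau\mapsto f(\cdot-\tau)$ is continuously differentiable in $L^1$,
because $f'$ is integrable, and the same holds for $\tilde f$. In particular,
$P_{\bz(\tau)}$ is continuous in total variation, so the location $m$ is
continuous, with $m(0)=0$. Taking $g(v)=e^{i\omega v}$ for a small $\omega\ne0$
shows that $e^{i\omega m(\tau)}$ is continuously differentiable. Hence so is $m$.

Differentiating \eqref{eq:two} yields
\[
E_{\bz(\tau)}\big[g(\teps)\rho(\eps-\tau)\big]
=m'(\tau)\,E_{\bz(\tau)}\big[g(\teps)\tilde\rho(\teps-m(\tau))\big].
\]
Since $g$ is arbitrary,
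$E_{\bz(\tau)}[\rho(\eps-\tau)\mid\teps]=m'(\tau)\tilde\rho(\teps-m(\tau))$.
Multiplying by $\tilde\rho(\teps-m(\tau))$ and taking expectations, we obtain
\begin{equation}\label{eq:slope}
m'(\tau)=\ell(\bz(\tau)).
\end{equation}
Now set $\tau=0$ and use the symmetry between the two equations. In every state,
$m'(0)=\tilde m'(0)=\ell(\bz)$ and
\begin{equation}\label{eq:scores}
E_\bz[\rho(\eps)\mid\teps]=\ell(\bz)\,\tilde\rho(\teps),\qquad
E_\bz[\tilde\rho(\teps)\mid\eps]=\ell(\bz)\,\rho(\eps).
\end{equation}

\medskip\noindent\emph{Step 2: the curvature terms coincide.}
Apply the second identity in \eqref{eq:scores} in state $\bz(\tau)$. Conditional
expectations given $\eps$ are the same there as in state $\bz$. Using
\eqref{eq:slope}, we obtain for small $\tau$
\begin{equation}\label{eq:key}
E_\bz\big[\tilde\rho(\teps-m(\tau))\mid\eps\big]=m'(\tau)\,\rho(\eps-\tau).
\end{equation}
Define the continuous function
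\[
q(e)=\rho'(e)-\int\rho'f-\rho(e)\int\rho'\rho f ,
\]
and define $\tilde q$ likewise. These functions do not depend on the state.

Work in $L^2(P_\bz)$ and write $\ell=\ell(\bz)$. Let $A$ be conditional expectation
given $\eps$, acting on functions of $\teps$. Let $R$ remove the projection on
$\{1,\rho(\eps)\}$, and let $\tilde R$ remove the projection on
$\{1,\tilde\rho(\teps)\}$. By the second identity in \eqref{eq:scores}, $A$ maps the
span of $\{1,\tilde\rho(\teps)\}$ into the span of $\{1,\rho(\eps)\}$. By the first,
it maps functions orthogonal to the former span to functions orthogonal to the
latter. Therefore $RA=A\tilde R$.

By Assumption~\ref{as:density}(i), the mean value theorem and dominated convergence,
$\rho(\eps-\tau)=\rho(\eps)-\tau\rho'(\eps)+o(\tau)$ in $L^2$, and similarly for
$\tilde\rho$. Hence
\[
R\,\rho(\eps-\tau)=-\tau q(\eps)+o(\tau),\qquad
\tilde R\,\tilde\rho(\teps-m(\tau))=-\ell\tau\,\tilde q(\teps)+o(\tau).
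\]
Apply $R$ to \eqref{eq:key}, divide by $-\tau$ and let $\tau\to0$. This gives
$\ell\,A\tilde q(\teps)=\ell\,q(\eps)$. If $\ell\ne0$, then
$E_\bz[\tilde q(\teps)\mid\eps]=q(\eps)$, and by symmetry
$E_\bz[q(\eps)\mid\teps]=\tilde q(\teps)$. It follows that
$E_\bz q(\eps)^2=E_\bz[q(\eps)\tilde q(\teps)]=E_\bz\tilde q(\teps)^2$. Thus
\begin{equation}\label{eq:q}
q(\eps)=\tilde q(\teps)\quad P_\bz\text{-almost surely, in every state with }
\ell(\bz)\ne0 .
\end{equation}

\medskip\noindent\emph{Step 3: if $0<|\ell(\bz)|<1$ in some state, then
$q=\tilde q=0$.}
By \eqref{eq:slope}, $\ell(\bz(\tau))\ne0$ for small $\tau$. Apply \eqref{eq:q} in
state $\bz(\tau)$, and in the corresponding states of the second equation. All of
these laws have the same null sets as $P_\bz$. Hence, almost surely,
\[
q(\eps-\tau)=\tilde q(\teps-m(\tau)),\qquad
\tilde q(\teps-\sigma)=q(\eps-\tilde m(\sigma)),
\]
first for all small rational $\tau$ and $\sigma$, and then by continuity for all
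small $\tau$ and $\sigma$. Take $\sigma=m(\tau)$. Since $\eps$ has full support,
\[
q(e-\tau)=q\big(e-\tilde m(m(\tau))\big)\qquad\text{for all }e\in\R
\text{ and all small }\tau .
\]
So $q$ is invariant under translation by $\tau-\tilde m(m(\tau))$. This continuous
function of $\tau$ vanishes at zero, where its derivative is $1-\ell(\bz)^2>0$. Its
values therefore cover a neighborhood of zero, and $q$ is constant. As $q$ has mean
zero, $q=0$. By symmetry, $\tilde q=0$.

\medskip\noindent\emph{Step 4: if $0<|\ell(\bz)|<1$, then (c) or (d) holds at $\bz$.}
By Step 3, $\rho'=a_0+a_1\rho$ for constants $a_0$ and $a_1$. If $a_1=0$, then $f$
is Gaussian. Otherwise $\rho(e)=-a_0/a_1+a_2\exp(a_1e)$ for some $a_2$, so
\[
f(e)\propto\exp\big\{(a_0/a_1)e-(a_2/a_1)\exp(a_1e)\big\}.
\]
Integrability forces $a_0>0$ and $a_2/a_1>0$, and then $\exp(a_1\eps)$ is gamma
distributed. The same alternative holds for $\tilde f$. If neither density is
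Gaussian, we have (d).

Suppose that one of them, say $f$, is Gaussian, so that $\rho(e)=e$. Then
$E_\bz[\tilde\rho(\teps)\mid\eps]=\ell\eps$ is unbounded above and below. A
log-gamma score is bounded on one side, so $\tilde f$ is Gaussian too. Now
\eqref{eq:key} reads $\ell\eps-m(\tau)=m'(\tau)(\eps-\tau)$, which gives
$m(\tau)=\ell\tau$ for small $\tau$. By (E2) and (E1),
\[
E_\bz\exp(\tau\eps+\sigma\teps)=e^{\tau^2/2}E_{\bz(\tau)}\exp(\sigma\teps)
=\exp\big\{(\tau^2+2\ell\tau\sigma+\sigma^2)/2\big\}
\]
near the origin. This is (c).

\medskip\noindent\emph{Step 5: conclusion.}
Fix any state $\bz$, and a symmetric open interval $J$ around zero on which
$\bz(\tau)$ is defined. Suppose first that $0<|m'(\tau)|<1$ for some $\tau\in J$.
By \eqref{eq:slope} and Step 4, (c) or (d) holds at $\bz(\tau)$. Statement (d) does
not depend on the state. If (c) holds at $\bz(\tau)$, then $P_\bz$ is obtained from
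$P_{\bz(\tau)}$ by weighting with the exponential of an affine function of $\eps$.
This preserves joint normality, so (c) holds at $\bz$.

Otherwise the continuous function $m'$ is constant on $J$ and equals $0$, $1$ or
$-1$. If it equals zero, then $m=0$ on $J$, and $\tilde H$ has the same law under
$P_{\bz(\tau)}$ as under $P_\bz$. By Lemma~\ref{lem:obs}, this is (b).

Finally, suppose that $m'=\pm1$. Changing the sign of the second equation if
necessary, we may take $m(\tau)=\tau$. By \eqref{eq:slope}, the two scores are
perfectly correlated in each state $\bz(\tau)$. Hence, by continuity, almost surely
\begin{equation}\label{eq:germ}
\rho(\eps-\tau)=\tilde\rho(\teps-\tau)\qquad\text{for all }\tau\in J .
\end{equation}
Say that $e$ \emph{matches} $v$ if $\rho(e+\tau)=\tilde\rho(v+\tau)$ for all $\tau$
near zero. By Assumption~\ref{as:density}(ii), each $v$ has at most one match. By
\eqref{eq:germ}, almost surely $\eps+\tau$ matches $\teps+\tau$ for every
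$\tau\in J$. Since $\teps$ has full support, every $v\in\R$ has a match $e(v)$.
Furthermore, $e(v)+\tau$ matches $v+\tau$ for small $\tau$. So $e(v)-v$ is locally
constant, and hence constant. Thus $\eps-\teps$ is almost surely constant. Both
shocks have mean zero, so the constant is zero. Undoing the normalizations gives (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
We return to the original units and fix $\bz\in\cZ\cap\tilde\cZ$. Cases (c) and (d)
are excluded by assumption. By Lemma~\ref{lem:obs}, the expected change in
$x_t-\tilde\psi(y_t)$ from adding a small $\delta$ to $\eps_{1t}$ exists and equals
$m(\delta)=E_{\bz(\delta)}\teps$. It is positive for small $\delta>0$ by
Assumption~\ref{as:label}(i), which excludes (b). Hence
$\teps=c(\bz)\eps$ almost surely under $P_\bz$, and so also under
$P_{\bz(\delta)}$. Then $m(\delta)=c(\bz)\delta$, which shows that $c(\bz)>0$. It
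follows that $c(\bz)=\int|v|\tilde f(v)dv\big/\int|e|f(e)de$, a constant $c$ that
does not depend on the state.

The set $\cZ\cap\tilde\cZ$ has probability one, so almost surely
\[
(1-c)x_t=\tilde\psi(y_t)-c\,\psi(y_t)+\tilde\phi(\bz_{t-1})-c\,\phi(\bz_{t-1}).
\]
Assumption~\ref{as:label}(ii) gives $c=1$. The two structures therefore have the
same shock and the same density. Formula \eqref{eq:arf} and its conditional version
hold in both, so the responses agree.
\end{proof}

\section{Proofs of results in Sections~\ref{sec:exceptions} and~\ref{sec:est}}
\label{app:other}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In each example $n=p=1$, the true feedback function is $\psi=0$, the rival is
$\tilde\psi(y)=y$, and $\Psi$ consists of these two functions.

(i) Let $x_t=x_{t-1}/2+\eps_{1t}$ and $y_t=y_{t-1}/2+\eps_{2t}$ with independent
standard normal shocks. Assumptions~\ref{as:density}--\ref{as:label} hold. The
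rival has stance
$\tilde u_t=x_t-y_t=(x_{t-1}-y_{t-1})/2+(\eps_{1t}-\eps_{2t})$ and outcome equation
\[
y_t=-\tilde u_t/2+(x_{t-1}+y_{t-1})/4+(\eps_{1t}+\eps_{2t})/2 .
\]
Its two shocks are independent, and it is admissible by Example~\ref{ex:linear}.

(ii) Let $a=3+\tanh x_{t-1}$ and $b=3+\tanh y_{t-1}$, and fix $k>0$. Given the past,
draw $(U,V)\in(0,\infty)^2$ from the density proportional to
\[
e^{-aU-bV}\sum_{j\ge0}\frac{(UV)^{j+k-1}}{j!\,\Gamma(j+k)},
\]
and set $x_t=\log U$ and $y_t=\log U-\log V$. Since $a,b\in(2,4)$, these densities
are bounded below by a fixed positive function. The chain therefore has a
stationary version, with full support. Integrating term by term shows that $U$ and
$V$ are gamma with shape $k$ and rates $a-1/b$ and $b-1/a$. Hence both $x_t=\log U$
and $x_t-y_t=\log V$ equal a function of the lags plus a centered log-gamma shock
that is independent of the past.

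The law of $V$ given $U$ depends only on $b$, and the law of $U$ given $V$ depends
only on $a$. Representing these laws by their quantile functions gives two
structures of the form \eqref{eq:rule}--\eqref{eq:outcome}. The first satisfies
Assumption~\ref{as:shift} by moving $x_{t-1}$, and the second by moving $y_{t-1}$.
Lowering $a$ raises the means of both $\log U$ and $\log V$, which gives
Assumption~\ref{as:label}(i). Since $(U,V)$ has a joint density,
Assumption~\ref{as:label}(ii) holds and the two shocks differ.

(iii) Take the model in (i) with independent Student-$t$ shocks. The variable
$\teps_{1t}=\eps_{1t}-\eps_{2t}$ is i.i.d.\ and independent of the past. Its density
is real analytic and inherits the bound $|\tilde f'|+|\tilde f''|\le C\tilde f$ from
the Student-$t$ density, so it satisfies Assumption~\ref{as:density}. Let
$\teps_{2t}$ be the conditional distribution function of $\eps_{2t}$ given
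$\teps_{1t}$, evaluated at $\eps_{2t}$. It is uniform and independent of
$\teps_{1t}$, and $y_t$ is a function of $(x_t-y_t,\bz_{t-1},\teps_{2t})$. This
defines an observationally equivalent structure that meets every requirement except
Assumption~\ref{as:shift}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Consider an admissible, observationally equivalent structure with
$\tilde\psi\in\Psi$. Assumption~\ref{as:label} excludes (b), and (d) is impossible.
So $\teps_{1t}$ is Gaussian by Theorem~\ref{thm:main}. Let $\tilde\sigma^2$,
$\sigma_1^2$ and $\sigma_2^2$ be the variances of $\teps_{1t}$, $\eps_{1t}$ and
$\eps_{2t}$, and absorb the mean of $\eps_{2t}$ into $\chi$.

Fix a regime $s$. By the Lipschitz condition, the map
\[
(x,y)\mapsto v=\big((x-\psi(y))/\sigma_1,\ (y-\beta(x,s))/\sigma_2\big)
\]
is a bi-Lipschitz bijection of $\R^2$. Write $x-\tilde\psi(y)=G(v)$. Under $P_\bz$,
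$v\sim N(c,I)$ with $c=(\phi(\bz)/\sigma_1,\chi(\bz)/\sigma_2)$. The states of
regime $s$ in $\cZ\cap\tilde\cZ$ form a nonempty open set, so by the rank condition
the values of $c$ cover an open ball. On this ball $G(v)$ is normal with variance
$\tilde\sigma^2$ and some mean $M(c)$. For every real $\nu$,
\[
\nu M(c)+\frac{\nu^2\tilde\sigma^2}{2}+\frac{|c|^2}{2}
=\log\int e^{\nu G(v)+c'v}\,\frac{e^{-|v|^2/2}}{2\pi}\,dv ,
\]
and the right side is convex in $c$. Dividing by $|\nu|$ and letting
$\nu\to\pm\infty$ shows that $M$ is both convex and concave, hence affine. By
completeness of the normal family, $G$ is affine almost everywhere. Thus, for
coefficients that may depend on $s$,
\[
x-\tilde\psi(y)=\lambda_0+\lambda_1(x-\psi(y))+\lambda_2(y-\beta(x,s))\ \text{ a.e.},
\qquad\lambda_1^2\sigma_1^2+\lambda_2^2\sigma_2^2=\tilde\sigma^2 .
\]
Separating the variables, both $(1-\lambda_1)x+\lambda_2\beta(x,s)$ and
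$\tilde\psi(y)-\lambda_1\psi(y)+\lambda_2y$ are constant almost everywhere.

If $\beta(\cdot,s)$ is not affine, the first relation gives
$(\lambda_1,\lambda_2)=(1,0)$. Suppose instead that it is affine with slope
$\beta_s$ in three regimes with distinct slopes. The first relation gives
$\lambda_1-\lambda_2\beta_s=1$. Differencing the second at two values of $y$ outside
a null set puts $(\lambda_1,\lambda_2)$ on a line that is the same for the three
regimes. This line meets the ellipse above in at most two points. Two regimes
therefore share the same coefficients, and again $(\lambda_1,\lambda_2)=(1,0)$.

In both cases $\tilde\psi-\psi$ is constant almost everywhere. Since $y_t$ has a
conditional density and both shocks have conditional mean zero,
$\teps_{1t}=\eps_{1t}$ almost surely. The responses agree by \eqref{eq:arf}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Fix $j$. As $\vartheta$ ranges over the compact set $\Theta$, the integrands in
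$D_j$ form a uniformly bounded and equicontinuous family, and the points
$b(\bz,\tau)$ stay in a compact set. The laws $P_\bz$ indexed by a compact set are
tight, by weak continuity. Hence $D_j(\cdot,P)$ is continuous, and
Assumption~\ref{as:est}(iii) gives
$\sup_\Theta|D_j(\vartheta,\hat P)-D_j(\vartheta,P)|\to_p0$. It follows that
$Q(\cdot,\hat P)$ converges uniformly in probability to the continuous function
$Q(\cdot,P)$. By Lemma~\ref{lem:obs}, this function vanishes at the true value. So
the distance from $\hat\vartheta$ to
$\Theta_0=\{\vartheta\in\Theta:Q(\vartheta,P)=0\}$ tends to zero in probability.

If $\vartheta\in\Theta_0$, the discrepancies vanish at rational $(\bz,\tau)$, and by
continuity at all $(\bz,\tau)$. Thus $\vartheta$ defines a shift equation with a
feedback function in $\Psi$. The proofs of Theorems~\ref{thm:main}
and~\ref{thm:ident} use nothing else about the rival to show that its shock equals
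$\eps_{1t}$. Every element of $\Theta_0$ therefore has the true shock and the true
density.

Let $\alpha_\vartheta$ and $\eps_{1t}(\vartheta)$ be the weight and the residual
implied by $\vartheta$. The product
$\alpha_\vartheta(\eps_{1t}(\vartheta))\,y_{t+h}$ is continuous in $\vartheta$ and
bounded by a constant times $|y_{t+h}|$. By the uniform law of large numbers for
stationary ergodic sequences, its sample mean converges uniformly on $\Theta$ to a
continuous function. By \eqref{eq:arf}, that function equals
$\mathrm{ARF}_h(\delta)$ on $\Theta_0$, which completes the proof.
\end{proof}

\end{document}
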